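# First-to-Deliver Rewards for Heterogeneous DTNs with Unknown Mobility and Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Delay Tolerant Network (DTN) without end-to-end feedback, a natural incentive is to pay only the first relay that delivers a message. We show how to set this reward when relays differ in mobility and energy cost and the operator knows neither. The relays' delivery times are assumed independent, with square-integrable densities of any shape. The destination posts one reward for all relays, as a function of the age of the message, and updates it from first delivery times alone. Suppose that the relays run a standard no-regret algorithm, and that a target on delivery probability or truncated delay is feasible in a Poisson relaxation of the network. Then, on average over $n$ messages, the target is met with the minimum energy of that relaxation, both up to $O(n^{-1/4})$. This benchmark is tight: with classes of at least $m$ identical relays, no anonymous mechanism can guarantee to beat it by more than $1/m$ in performance, even with full information. An age-independent reward can waste a factor of order $1/(\delta\ln(1/\delta))$ in energy at failure probability $\delta$.

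For far-sighted relays we give a second rule, which needs a positive lower bound on the failure probability. It buys reliability at a posted price, and over a long horizon every Nash equilibrium is nearly efficient. If forwarding is free for active relays, pairwise contacts are independent and rewards can be pooled, this rule also makes epidemic forwarding asymptotically stable against coalitions.

## I. Introduction

A DTN delivers a message by leaving copies on mobile devices, one of which eventually meets the destination. The devices belong to users who pay for relaying with their batteries, so they must be rewarded. Acknowledgements travel as slowly as data, which makes it attractive to settle the reward in a single contact: the destination pays the first relay that brings the message.

Chahin, Sidi, El-Azouzi, De Pellegrini and Walrand [1] modelled the resulting competition as a Minority Game. They asked which reward activates enough relays to reach a prescribed performance. In their model all relays have the same mobility, so only the number of active relays matters, and the reward is computed from the mobility law and from information on the costs. They left open the case of heterogeneous mobility, including time-of-day effects. They also observed that a relay competing for the reward may refuse to pass the message to other relays.

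Heterogeneous mobility changes the nature of the problem. A race rewards a relay for overtaking others, including others who would have delivered in time. A fast and expensive relay can therefore displace slow and cheap ones without helping the destination. The usual remedy is to pay each relay its marginal contribution. That payment depends on the second arrival, which the destination never sees.

*Contribution of the paper:* We show that, for independent relays, first arrivals are enough. The destination maintains a fictitious Poisson stream of relays that meets the target. It pays the winner in proportion to the further loss it would expect if it had to wait for that stream. The stream and the constant of proportionality are adjusted after each message. Under Assumption A below, we prove the following.

- If the relays have vanishing regret and the target is feasible in the Poisson relaxation, the target is met on average with the least energy of that relaxation (Theorem 1). The mechanism uses no information on mobility, costs, identities or the number of relays.
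- The relaxation cannot be improved by more than $1/m$ in performance by anonymous mechanisms with classes of size at least $m$. It cannot be improved by more than $q$ by a central scheduler, where $q$ is the largest delivery probability of a single relay (Proposition 1).
- Rewards that do not increase with age can be worse by a factor exponential in $\ln(1/\delta)$ (Proposition 2).
- Given a positive lower bound on the failure probability, a variant with a posted price makes all equilibria of the repeated game asymptotically efficient (Theorem 2). With free forwarding, independent pairwise contacts and pooled rewards, it removes the gain from withholding copies (Theorem 3).

**Remark 1.** The main result does not require the relays' play to converge. They need not see the reward schedule or learn whether a message was delivered. Their own payoffs suffice.

**Background on races and incentive mechanisms:**

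*Rewards in DTNs.* Besides [1], the closest work is that of Seregina et al. [2], who compute first-to-deliver rewards from known contact statistics and costs. Payments for propagation along a path are studied in [3], [4].

*Races.* Nutz and Zhang [5] and Bayraktar, Cvitanić and Zhang [6] design rank-based rewards for a continuum of homogeneous players with a known technology. For heterogeneous players, [6] proves existence of an equilibrium, and uniqueness under a monotonicity condition. Whitmeyer [7] compares symmetric equilibria of races with the planner's choice. Our population is finite, heterogeneous and unknown.

*Adaptive incentives.* The schemes of [8]–[10] steer learning agents using observations of their strategies or of the population's behavior. Chassang [11] calibrates a contract for a single agent without a prior. Here one censored time is observed per round and at most one relay is paid.

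*Methods.* We sum deviation inequalities as in Roughgarden's smoothness arguments [12]. We use online gradient descent [13] in the way it is used for Blackwell approachability [14]. Lemma 1 is a pathwise form of the martingale decomposition of a counting process, which also underlies the Nelson–Aalen estimator [15]. Deriving efficiency from individual guarantees follows Csóka et al. [16]. The proof of Theorem 3 is the entropy argument behind the inequalities of Shearer and Finner [17], whose link with cores is described by Madiman [18]. Cooperative games valued by reliability itself, rather than by the logarithm of the failure probability, are studied in [19].

Sec. II gives the model and the benchmark. Sec. III treats constant rewards and Sec. IV age-dependent rewards. Sec. V contains the learning algorithm and the main theorem. Sec. VI treats far-sighted relays and multi-hop forwarding. An application, a discussion and the conclusion follow in Secs. VII–IX.

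## II. Network Model

### A. System architecture and reward mechanism

There are $N$ relays and $n$ rounds. Each round carries one message, whose lifetime is normalized to $1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$.

Relay $i$ has a finite set of actions, one of which is *silent* ($S$). In [1] the only other action is *transmit* ($T$). Here actions may also describe wake-up schedules, buffer policies or the skipping of early contacts. Action $a$ has an energy cost $g_{ia}\ge0$ and produces a delivery time in $[0,1]\cup\{\infty\}$, where $\infty$ means failure. A silent relay spends nothing and never delivers.

**Assumption A:** Given the past and the actions of the current round, the relays' delivery times are independent. Under action $a$, the delivery time of relay $i$ has a density $f_{ia}\in L^2[0,1]$ on $[0,1]$, of total mass $q_{ia}<1$.

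Put $F_{ia}(t)=\int_0^t f_{ia}$ and $q=\max_{i,a}q_{ia}$. Let $D_k$ be the first delivery time in round $k$. Before the round, the destination fixes a bounded reward function $r_k\ge0$, with $r_k(\infty)=0$. It pays $r_k(D_k)$ to the first relay and observes only $D_k$.

Performance is measured by the loss
$$h(d)=\mu\{t\in[0,1]:t<d\},$$
where $\mu$ is a measure on $[0,1]$ of mass at most $1$. A unit mass at $1$ gives the failure indicator $\mathbf 1\{d=\infty\}$. Lebesgue measure gives the truncated delay $\min(d,1)$.

Let $H$, $G$ and $W$ denote the expected loss, total energy and payment, each averaged over the $n$ rounds. The operator has a target $\delta\in(0,1)$, and the design question is: *which rewards give $H\le\delta$ with the least energy $G$, when the $f_{ia}$ and $g_{ia}$ are unknown?*

### B. Network game

A *play* is any rule, possibly randomized or correlated, by which the relays choose their actions $a_{ik}$ from the past. Write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on the past and on the actions of round $k$. Let $D_k^{-i}$ be the first delivery time among the relays other than $i$. Action $a$ would give relay $i$ the expected utility
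$$u_{ik}(a)=\int_0^1 r_k(t)\,\mathbb P_k(D_k^{-i}>t)\,f_{ia}(t)\,dt-g_{ia}.$$
Its average utility and average regret are
$$U_i=\frac1n\mathbb E\sum_k u_{ik}(a_{ik}),\qquad R_i=\Big(\max_a\frac1n\mathbb E\sum_k u_{ik}(a)-U_i\Big)^+ .$$
Thus $\sum_iU_i=W-G$. Put $R=\sum_iR_i$.

If the relays play a Nash or correlated equilibrium of each round, then $R=0$. If rewards are at most $K\ge1$ and relay $i$ runs the bandit algorithm Exp3, then $R_i=O(K/\sqrt n)$ even against adaptive opponents [20].

### C. Energy benchmark

For nonnegative $\lambda\in L^2[0,1]$, put
$$\Lambda(t)=\int_0^t\lambda,\qquad J(\lambda)=\int e^{-\Lambda(t)}\,\mu(dt).$$
This is the expected loss when copies arrive as a Poisson process of intensity $\lambda$. The function $J$ is convex and continuous.

For a profile $p=(p_{ia})$ of mixed actions, let $f_p=\sum_{i,a}p_{ia}f_{ia}$ and $g(p)=\sum_{i,a}p_{ia}g_{ia}$.

**Definition 1.** The *Poisson frontier* is
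$$G^*(\delta)=\min\{g(p):J(f_p)\le\delta\},$$
with value $\infty$ if no profile qualifies.

**Proposition 1.** *Under Assumption A:*

*(i) Every play, including one dictated by a central scheduler, has $G\ge G^*(H+q)$.*

*(ii) Suppose that the relays form classes of at least $m$ identical members. Take any mechanism whose game in each round is invariant under permutations within classes. It may know the population, observe everything and pay any relay. Each round then has a class-symmetric Nash equilibrium, and a play made of such equilibria has $G\ge G^*(H+1/m)$.*

**Proof:** The equilibria in (ii) exist by Nash's theorem on symmetric equilibria [21]. Condition on the past, and in case (i) also on the current actions. The relays then act independently according to some profile $p^k$.

Fix $t$, and put $x_i=\sum_ap^k_{ia}F_{ia}(t)$ and $x=\sum_ix_i$. Since $(1-x_i)e^{x_i}\ge1-x_i^2$, the conditional probability that $D_k>t$ is
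$$\prod_i(1-x_i)\ \ge\ e^{-x}\Big(1-\sum_ix_i^2\Big)\ \ge\ e^{-x}-xe^{-x}\max_ix_i .$$
In case (i), $\max_i x_i\le q$. In case (ii), $\max_i x_i\le x/m$. Both $xe^{-x}$ and $x^2e^{-x}$ are at most $1$, so the subtracted term is at most $\theta=q$ or $\theta=1/m$, respectively.

Integrate against $\mu$ and apply Jensen's inequality to $\bar p=\frac1n\mathbb E\sum_kp^k$. This gives $J(f_{\bar p})\le H+\theta$. Since $G=g(\bar p)$, the claim follows. ∎

So when relays individually deliver rarely, or when classes are large, $G^*$ is essentially the best that can be guaranteed.

## III. Constant Rewards

With heterogeneous mobility, a larger reward can lower the delivery probability. Let relay 1 have cost $0.6$ and deliver with probability $0.5$, in the first half of the lifetime. Let relay 2 have cost $0.8$ and deliver with probability $0.9$, in the second half. At reward $1$, the unique equilibrium activates only relay 2. At reward $1.5$, it activates only relay 1. The next result shows how much energy this displacement can waste.

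**Proposition 2.** *Let $h$ be the failure indicator and $\delta<1/4$. There is a population with actions $\{T,S\}$, $q=1/2$ and $G^*(\delta)\le2\ln(1/\delta)$ that has the following property. If every $r_k$ is nonincreasing and the relays play a Nash equilibrium of each round, then $H\le\delta$ implies $G\ge1/(10\delta)$.*

**Proof:** Let $M=\lceil2\ln(1/\delta)\rceil$ and cut $[0,1]$ into consecutive equal intervals $I_0,\dots,I_M$. When active, relay $j$ delivers with probability $1/2$, at a uniform time in $I_j$. Call its density $f_j$. Relay $0$ has cost $1/(5\delta)$ and the others have cost $1$. Activating each of the relays $1,\dots,M$ with probability $2\ln(1/\delta)/M$ gives the bound on $G^*$.

Suppose $H\le\delta$. By Markov's inequality, in an expected half of the rounds at least, the failure probability given the past is at most $2\delta<1/2$. In such a round, let $j$ be the last relay that is active with positive probability. Then $j\ge1$, and all its predecessors fail with probability at most $4\delta$.

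Relay $j$ covers its cost, so $4\delta\langle r_k,f_j\rangle\ge1$. By being active, relay $0$ would collect
$$\langle r_k,f_0\rangle\ge\langle r_k,f_j\rangle\ge\frac1{4\delta},$$
which exceeds its cost. It is therefore active in all these rounds. ∎

## IV. Age-Dependent Rewards

For a nonnegative intensity $\lambda$, define
$$r_\lambda(t)=e^{\Lambda(t)}\int_{[t,1]}e^{-\Lambda(u)}\,\mu(du),\qquad r_\lambda(\infty)=0 .$$
This is the further loss that a destination still waiting at age $t$ would expect from a Poisson stream of intensity $\lambda$. It lies in $[0,1]$.

**Lemma 1.** *For every $d\in[0,1]\cup\{\infty\}$,*
$$r_\lambda(d)+h(d)=J(\lambda)+\int_0^1r_\lambda(t)\,\mathbf 1\{t<d\}\,\lambda(t)\,dt. \tag{1}$$

**Proof:** By Fubini's theorem, the integral in (1) equals
$$\int e^{-\Lambda(u)}\int_0^{\min(u,d)}e^{\Lambda(t)}\lambda(t)\,dt\;\mu(du)=\int e^{\Lambda(\min(u,d))-\Lambda(u)}\,\mu(du)-J(\lambda).$$
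In the last integral, the set $\{u<d\}$ contributes $h(d)$ and the set $\{u\ge d\}$ contributes $r_\lambda(d)$. ∎

Identity (1) holds for every outcome, whichever relay produced it. Its last term involves the function
$$y_k(t)=r_k(t)\,\mathbf 1\{t<D_k\},$$
which is what an additional copy arriving at age $t$ would have earned in round $k$. The destination knows this function at the end of the round. Put $\bar y=\frac1n\mathbb E\sum_ky_k$. The same function bounds the relays' utilities from below.

**Lemma 2.** *For all rewards, every play and every mixed profile $p$,*
$$W-G+R\ \ge\ \langle\bar y,f_p\rangle-g(p). \tag{2}$$

**Proof:** Since $D_k^{-i}\ge D_k$, we have $u_{ik}(a)\ge\mathbb E_k\langle y_k,f_{ia}\rangle-g_{ia}$. Hence $U_i+R_i\ge\langle\bar y,f_{ia}\rangle-g_{ia}$ for all $i$ and $a$. Multiply by $p_{ia}$ and sum. ∎

These two lemmas already solve the problem of minimizing energy plus weighted loss for a known population.

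**Proposition 3.** *Fix a profile $p$ and $\pi\ge0$, and post the reward $\pi r_{f_p}$ in every round. Under Assumption A, every play satisfies*
$$G+\pi H\le g(p)+\pi J(f_p)+R .$$

**Proof:** Averaging (1) gives $W+\pi H=\pi J(f_p)+\langle\bar y,f_p\rangle$. Subtract (2). ∎

## V. Distributed Learning Algorithm

We now remove all knowledge of the population. The destination searches among the Poisson streams that meet the target,
$$\Omega=\{\lambda\in L^2[0,1]:\lambda\ge0,\ J(\lambda)\le\delta\}.$$
This set is closed and convex, and it depends only on $h$ and $\delta$. It is nonempty under the feasibility hypotheses used below. Let $\Pi$ denote projection.

> **Algorithm 1: Reward update at the destination**
>
> **Input:** loss $h$, target $\delta$, horizon $n$, reward cap $K>0$. Set $\lambda_1=\Pi_\Omega(0)$ and $\pi_1=0$.
>
> **For** $k=1,\dots,n$:
> 1. Post $r_k=\pi_k\,r_{\lambda_k}$.
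> 2. Pay $r_k(D_k)$ to the first relay, if there is one.
> 3. Set $\lambda_{k+1}=\Pi_\Omega\big(\lambda_k-y_k/(K\sqrt n)\big)$.
> 4. Set $\pi_{k+1}=\Pi_{[0,K]}\big(\pi_k+K(h(D_k)-\delta)/\sqrt n\big)$.

Step 3 moves the fictitious stream away from the ages at which entry is lucrative. Step 4 raises the price when the loss exceeds the target.

### A. Performance of the learning process

We use the following bound for projected gradient steps $x_{k+1}=\Pi(x_k-\eta v_k)$ on a closed convex subset of a Hilbert space [13]. For every $x$ in the set,
$$\sum_k\langle v_k,x_k-x\rangle\le\frac{\|x_1-x\|^2}{2\eta}+\frac\eta2\sum_k\|v_k\|^2. \tag{3}$$
It follows by summing the inequalities $\|x_{k+1}-x\|^2\le\|x_k-\eta v_k-x\|^2$.

**Lemma 3.** *Under Algorithm 1, for every play and every $\lambda\in\Omega$,*
$$W+K(H-\delta)^+\le\langle\bar y,\lambda\rangle+\varepsilon(\lambda),\qquad \varepsilon(\lambda)=\frac{K(3+\|\lambda\|^2)}{2\sqrt n}. \tag{4}$$

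**Proof:** Multiply (1) by $\pi_k$ and use $J(\lambda_k)\le\delta$:
$$r_k(D_k)+\pi_k\big(h(D_k)-\delta\big)\le\langle y_k,\lambda_k\rangle .$$
We have $\|y_k\|\le K$, $\|\lambda_1-\lambda\|\le\|\lambda\|$ and $|h(D_k)-\delta|\le1$. Applying (3) to Steps 3 and 4 gives, for every $\pi\in[0,K]$,
$$\sum_k\langle y_k,\lambda_k-\lambda\rangle\le\frac{K\sqrt n}{2}\big(\|\lambda\|^2+1\big),\qquad \sum_k(\pi-\pi_k)\big(h(D_k)-\delta\big)\le K\sqrt n .$$
Adding these to the sum of the first inequality over $k$, we obtain
$$\sum_kr_k(D_k)+\pi\sum_k\big(h(D_k)-\delta\big)\le\sum_k\langle y_k,\lambda\rangle+n\,\varepsilon(\lambda).$$
Take expectations and divide by $n$. Choose $\pi=K$ if $H>\delta$, and $\pi=0$ otherwise. ∎

To compare with a central scheduler, we need the hazard rates
$$\phi_{ia}=\frac{f_{ia}}{1-F_{ia}}\in L^2[0,1].$$
When the actions are $\{T,S\}$, we drop the index $T$. In that case let $\mathrm{OPT}(\delta)$ be the least expected energy of a random set of active relays whose expected loss is at most $\delta$.

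**Theorem 1.** *Let Assumption A hold and let the destination run Algorithm 1. Every play has the following properties.*

*(i) If $G^*(\delta)$ is finite and attained at $p$, then*
$$G+K(H-\delta)^+\le G^*(\delta)+R+\varepsilon(f_p).$$

*(ii) If moreover $p$ activates each relay with probability at most $\beta\in(0,1)$, then the payments satisfy*
$$(1-\beta)W+\beta G\le G^*(\delta)+\beta R+\varepsilon(f_p).$$

*(iii) Suppose that the actions are $\{T,S\}$ and that $\mathrm{OPT}(\delta)$ is finite. Let $x_i$ be the probability that relay $i$ belongs to an optimal random set, and put $\phi=\sum_ix_i\phi_i$. Then*
$$G+K(H-\delta)^+\le\frac{\mathrm{OPT}(\delta)+R}{1-q}+\varepsilon(\phi).$$

**Proof:** (i) We have $f_p\in\Omega$. Subtract (2) from (4) with $\lambda=f_p$. The payment $W$ and the term $\langle\bar y,f_p\rangle$ both cancel.

(ii) Divide the probabilities of all non-silent actions in $p$ by $\beta$. This gives another mixed profile. Applying (2) to it, and then (4), yields
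$$\beta(W-G+R)\ge\langle\bar y,f_p\rangle-G^*(\delta)\ge W-\varepsilon(f_p)-G^*(\delta).$$

(iii) An active set $B$ has expected loss $J(\sum_{i\in B}\phi_i)$. By convexity, $\phi\in\Omega$.

Fix $i$. Split $\bar y=y^T+y^S$ according to whether $i$ is active in the round, and let $\alpha$ be its expected fraction of active rounds. In an active round,
$$\mathbb P_k(D_k>t)=\mathbb P_k(D_k^{-i}>t)\,(1-F_i(t)),$$
so $u_{ik}(T)=\mathbb E_k\langle y_k,\phi_i\rangle-g_i$. In a silent round, $u_{ik}(T)=\mathbb E_k\langle y_k,f_i\rangle-g_i$. Therefore
$$U_i=\langle y^T,\phi_i\rangle-\alpha g_i,\qquad \langle y^S,f_i\rangle-(1-\alpha)g_i\le R_i,\qquad -U_i\le R_i .$$
The two inequalities bound the regret against $T$ and against $S$. Since $\phi_i\le f_i/(1-q)$, the first two relations give
$$\langle\bar y,\phi_i\rangle\le U_i+\frac{g_i+R_i}{1-q}.$$
The third gives $x_iU_i\le U_i+(1-x_i)R_i$. Hence
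$$x_i\langle\bar y,\phi_i\rangle\le U_i+\frac{x_ig_i+R_i}{1-q}.$$
Summing over $i$, we get $\langle\bar y,\phi\rangle\le W-G+(\mathrm{OPT}(\delta)+R)/(1-q)$. Substitute this in (4). ∎

**Corollary 1.** *Fix a population satisfying Assumption A, with $G^*(\delta)<\infty$. If $K=n^{1/4}$ and every relay runs Exp3, then*
$$H\le\delta+O(n^{-1/4}),\qquad G\le G^*(\delta)+O(n^{-1/4}).$$

**Proof:** Both $R$ and $\varepsilon(f_p)$ are $O(K/\sqrt n)$. Apply Theorem 1(i), and use $G\ge0$ for the bound on $H$. ∎

Together with Proposition 1, this identifies what anonymous rewards can guarantee, up to $\min(q,1/m)$ in the loss. Within that margin, nothing is lost by not knowing the population or by paying only the first relay. Part (ii) adds that, when each relay is needed only rarely, the operator pays little more than the energy that is needed.

### B. Several sources and time-of-day effects

Let each round now carry several messages, indexed by $s$, each with its own loss and target $\delta_s$. An action has one cost, and one delivery density $f^s_{ia}$ for each message. Utilities count the rewards from all messages. For example, a round may be a day, the messages may be sent at different hours, and an action may be a daily schedule.

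**Corollary 2.** *Let Assumption A hold for each message, and run a separate copy of Algorithm 1 for each $s$. If a profile $p$ satisfies $J_s(f_p^s)\le\delta_s$ for all $s$, then every play satisfies*
$$G+K\sum_s(H_s-\delta_s)^+\le g(p)+R+\sum_s\varepsilon(f^s_p).$$

**Proof:** The proof of Lemma 2 gives $\sum_sW_s-G+R\ge\sum_s\langle\bar y^s,f^s_p\rangle-g(p)$. Subtract this from the sum of the inequalities (4). ∎

The destinations thus share the relays efficiently without communicating with each other.

## VI. Far-Sighted Relays and Multi-Hop Forwarding

Regret does not account for the effect of a relay's action on later rewards. We now let relays plan over the whole horizon and collude. We take $h$ to be the failure indicator, and we replace the target by a posted price $\kappa>0$ for reliability.

Put $\ell_{ia}=-\ln(1-q_{ia})=\int_0^1\phi_{ia}$ and $L_k=\sum_i\ell_{ia_{ik}}$. Then $\mathbb P_k(D_k=\infty)=e^{-L_k}$. The destination is assumed to know a number $\Gamma\ge\sum_i\max_a\ell_{ia}$. Equivalently, it knows a lower bound $e^{-\Gamma}$ on the failure probability.

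> **Algorithm 2: Posted price for reliability**
>
> **Input:** $\kappa$, $\Gamma$, $n$. Set $\eta=n^{-1/3}$ and $\lambda_1=0$.
>
> **For** $k=1,\dots,n$:
> 1. Post $r_k(t)=\kappa\exp\big(\min\{\Lambda_k(t),\Gamma\}\big)$, where $\Lambda_k(t)=\int_0^t\lambda_k$, and pay the first relay.
> 2. Set $z_k=y_k/\kappa-1$ and $\lambda_{k+1}=(\lambda_k-\eta z_k)^+$.

### A. Equilibria of the repeated game

Let $a_i^*$ maximize $\kappa\ell_{ia}-g_{ia}$, and let $v_i$ be the maximum. Put $L=\frac1n\mathbb E\sum_kL_k$ and
$$\varepsilon_0=\frac{\kappa\eta e^{2\Gamma}}2,\qquad \varepsilon_i=\kappa\|\phi_{ia_i^*}\|\sqrt{\frac{2\Gamma+\eta e^{2\Gamma}}{\eta n}},\qquad \bar\varepsilon=\varepsilon_0+\sum_i\varepsilon_i .$$
For a fixed population and fixed $\kappa$ and $\Gamma$, we have $\bar\varepsilon=O(n^{-1/3})$.

**Lemma 4.** *Under Algorithm 2:*

*(a) every play has $W\le\kappa L+\varepsilon_0$;*

*(b) a relay that always plays $a_i^*$ obtains $U_i\ge v_i-\varepsilon_i$, whatever the others do.*

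**Proof:** Let $\tilde\lambda=\lambda_k\mathbf 1\{\Lambda_k<\Gamma\}$. Its primitive is $\min(\Lambda_k,\Gamma)$. Put $b=\int_0^1\tilde\lambda$, so that $r_k=\kappa e^b\,r_{\tilde\lambda}$. Multiplying (1) by $e^b$ gives
$$r_k(D_k)/\kappa+e^b\,\mathbf 1\{D_k=\infty\}=1+b+\langle z_k,\tilde\lambda\rangle .$$
We make two observations. First, $1+b-e^{b-L_k}\le L_k$. Second, wherever $\Lambda_k(t)\ge\Gamma$ we have $\mathbb E_kz_k(t)=e^\Gamma\,\mathbb P_k(D_k>t)-1\ge0$. Hence
$$\mathbb E_k\,r_k(D_k)/\kappa\le L_k+\mathbb E_k\langle z_k,\lambda_k\rangle .$$
Apply (3) on the cone of nonnegative functions, using $\|z_k\|\le e^\Gamma$. With $\bar z=\frac1n\mathbb E\sum_kz_k$, we obtain for every $\lambda\ge0$
$$\frac W\kappa\le L+\langle\bar z,\lambda\rangle+\frac{\|\lambda\|^2}{2\eta n}+\frac{\eta e^{2\Gamma}}2. \tag{5}$$
Taking $\lambda=0$ proves (a).

For (b), write $\phi=\phi_{ia_i^*}$. As in the proof of Theorem 1(iii), the relay's expected reward in round $k$ is $\mathbb E_k\langle y_k,\phi\rangle$. Thus $U_i=v_i+\kappa\langle\bar z,\phi\rangle$. Take $\lambda=c\phi$ in (5), with $c>0$, and use $W\ge0$ and $L\le\Gamma$:
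$$-\langle\bar z,\phi\rangle\le\frac{\Gamma+\eta e^{2\Gamma}/2}{c}+\frac{c\|\phi\|^2}{2\eta n}.$$
The infimum of the right side over $c$ is $\varepsilon_i/\kappa$. ∎

**Theorem 2.** *Let Assumption A hold and let the destination run Algorithm 2 with $\Gamma$ as above. The relays may observe any part of the past.*

*(i) If all relays outside a set $C$ always play $a^*$, no joint deviation from $a^*$ raises the total utility of $C$ by more than $\bar\varepsilon$.*

*(ii) Every $\xi$-Nash equilibrium of the $n$-round game with payoffs $U_i$ satisfies*
$$\kappa L-G\ge\sum_iv_i-\bar\varepsilon-N\xi .$$
*If each $a_i^*$ beats the other actions of relay $i$ by at least $\Delta>0$ in $\kappa\ell_{ia}-g_{ia}$, then the expected fraction of rounds in which the profile differs from $a^*$ is at most $(\bar\varepsilon+N\xi)/\Delta$.*

*(iii) No central scheduler attains the failure probability of $a^*$, or a smaller one, with less energy than $a^*$.*

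**Proof:** By Lemma 4(a) and the definition of $v_i$, every play satisfies
$$\sum_iU_i\le\kappa L-G+\varepsilon_0\le\sum_iv_i+\varepsilon_0. \tag{6}$$

(i) By Lemma 4(b), each outsider receives at least $v_i-\varepsilon_i$. So $C$ receives at most $\sum_{i\in C}v_i+\varepsilon_0+\sum_{i\notin C}\varepsilon_i$. Without deviating it receives at least $\sum_{i\in C}(v_i-\varepsilon_i)$.

(ii) Relay $i$ can switch to $a_i^*$ for the whole game, so $U_i\ge v_i-\varepsilon_i-\xi$. Sum over $i$ and use (6). Every round with a profile other than $a^*$ lowers $\sum_i(\kappa\ell_{ia_{ik}}-g_{ia_{ik}})$ by at least $\Delta$, which gives the second claim.

(iii) Let $L^*=\sum_i\ell_{ia_i^*}$. Jensen's inequality gives $H\ge e^{-L}$, so $H\le e^{-L^*}$ implies $L\ge L^*$. Since $\kappa L-G\le\kappa L^*-g(a^*)$, we get $G\ge g(a^*)$. ∎

Here there is no Poisson approximation. Moreover, $L^*$ is nondecreasing in $\kappa$, so the price is a monotone control of reliability, unlike the reward in Sec. III.

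### B. Forwarding between relays

Fix a set $V$ of active relays. As in [1], energy is charged for being active, so forwarding has no further cost. Assume that the contact processes of distinct pairs of nodes are independent and are drawn afresh in each round. Assume also that the source does not meet the destination directly.

The relays form *clusters*, which partition $V$. A cluster exchanges copies internally and pools its rewards. It chooses among finitely many forwarding protocols, including flooding, whose delivery times satisfy Assumption A. Let $D_C$ be the delivery time when $C$ floods, and put
$$\ell(C)=-\ln\mathbb P(D_C=\infty).$$

Disjoint clusters use independent contacts, so they are players in the sense of Sec. II. Any $\Gamma\ge\ell(V)$ is valid for every partition, because the failure of $V$ implies the failure of all clusters.

Flooding maximizes a cluster's delivery probability. By Lemma 4(b), a flooding cluster $C$ therefore earns at least $\kappa\ell(C)-O(n^{-1/3})$. By (6), if the other clusters flood, no strategy earns it more than $\kappa\ell(C)+O(n^{-1/3})$. It remains to divide the revenue when all relays join one cluster.

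**Theorem 3.** *Under these assumptions, with $\ell(V)>0$, there are shares $\sigma_i\ge0$ such that*
$$\sum_{i\in V}\sigma_i=\ell(V),\qquad \sum_{i\in C}\sigma_i\ge\ell(C)\quad\text{for all }C\subseteq V .$$
*Suppose that $V$ floods and divides the rewards of Algorithm 2 in proportion to these shares. Then no group gains more than $O(n^{-1/3})$ by withholding copies inside the pool, or by forming its own cluster while the rest flood.*

**Proof:** Number the relays. Let $X_i$ collect the contact processes of relay $i$ with the source, the destination and the relays of lower index. The $X_i$ are independent, with laws $\mathbb P_i$, and $D_C$ is a function of $(X_i)_{i\in C}$.

Let $\mathbb Q$ be their joint law $\mathbb P$ conditioned on $\{D_V=\infty\}$. With $\mathrm{KL}$ denoting relative entropy, define
$$\sigma_i=\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(X_i\in\cdot\mid X_j,\ j<i)\,\big\|\,\mathbb P_i\big).$$
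The chain rule gives $\sum_i\sigma_i=\mathrm{KL}(\mathbb Q\|\mathbb P)=\ell(V)$.

By convexity of relative entropy, conditioning only on the $X_j$ with $j<i$ and $j\in C$ cannot increase $\sigma_i$. The chain rule for the marginals on $C$ then gives
$$\sum_{i\in C}\sigma_i\ge\mathrm{KL}(\mathbb Q_C\|\mathbb P_C).$$
If $V$ fails then so does $C$, so $\mathbb Q_C$ is concentrated on $\{D_C=\infty\}$. Jensen's inequality now gives $\mathrm{KL}(\mathbb Q_C\|\mathbb P_C)\ge\ell(C)$.

By staying and flooding, $C$ earns at least $\kappa\sum_{i\in C}\sigma_i-O(n^{-1/3})$. By leaving, it earns at most $\kappa\ell(C)+O(n^{-1/3})$. Inside the pool it receives a fixed fraction of the total, and no strategy raises that total by more than $O(n^{-1/3})$. ∎

**Remark 2.** Under a constant reward, stable shares may not exist. Take three relays with equal Poisson contact rates, and let the rate grow so that the deadline becomes irrelevant. Without forwarding, a given pair wins with probability $2/3$. By forwarding to each other its members win strictly more often. No division of one reward gives all three pairs more than $2/3$ of it.

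## VII. Application

Consider two-hop routing with exponential inter-contact times. Relay $i$ has cost $g_i$ and meets the source and the destination at its own rate $\nu_i$. Then
$$f_i(t)=\nu_i^2te^{-\nu_it},\qquad q_i=1-(1+\nu_i)e^{-\nu_i}.$$
The model of [1] is the case of equal rates. For a target failure probability $\delta$, the frontier $G^*(\delta)$ is a fractional knapsack. One activates relays in increasing order of $g_i/q_i$ until $\sum_ip_iq_i=\ln(1/\delta)$.

Algorithm 1 takes a simple form here. The reward is
$$r_k(t)=\pi_k\exp\Big(-\int_t^1\lambda_k\Big),$$
which increases with age. The projection in Step 3 adds the smallest nonnegative constant for which the positive part of the result has integral at least $\ln(1/\delta)$.

If $\sum_iq_i\ge\ln(1/\delta)$, Corollary 1 shows that relays running Exp3 meet the target with at most the knapsack energy in the limit. The destination never estimates a rate or a cost.

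## VIII. Discussion of Assumptions, Limitations and Future Work

**Mobility pattern:** Independence cannot simply be dropped. Let three devices ride one vehicle, which reaches the destination with probability $1/2$, and let them be polled in the order $3,2,1$. Devices 2 and 3 share a fault of probability $\gamma<1/2$, independent of the trip. The costs are $g_1=1$, $g_2=1/2$ and $g_3=1/(4\gamma)$.

A failure probability of $1/2+\gamma/4$ requires device 1 in at least half of the rounds, and can be attained with energy at most $1$. For any reward function, let $w$ be the expected reward of a lone fault-free device. Letting the devices best-respond in polling order gives a pure equilibrium. If device 1 is active in it, then $w\ge1$, so device 2 or 3 is active. Device 1 then needs $\gamma w\ge1$, which activates device 3. The energy is thus at least $1/(8\gamma)$, and no bound like Theorem 1(iii) holds.

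**Time averages and rates:** The guarantees concern expected averages over a known horizon, not individual rounds. The constants depend on the population, and we do not claim that the rates are optimal. In Theorem 2 the error grows exponentially with $\Gamma$, so that result is informative only for long horizons when the network can be very reliable.

**Relay behavior:** Theorem 1 enforces a target against relays with small regret. Theorem 2 allows arbitrary foresight but fixes a price. We do not obtain a fixed target against far-sighted relays with unknown costs.

**Routing:** Theorem 3 takes the active set as given and assumes that pooling can be enforced. The reward does not depend on the contact laws, but the shares do. Learning stable shares from delivered paths, and including the choice of the active set, remain open.

## IX. Conclusion

Paying only the first relay is compatible with efficient activation in a DTN of independent relays with unknown mobility and costs, provided that the reward adapts to the age of the message. One identity relates the payment and the loss to what an additional copy would have earned, and the destination can observe that quantity. This gives a rule under which no-regret relays attain the Poisson frontier. Under the further assumptions of Sec. VI, it also gives a rule under which collusion and the withholding of copies bring vanishing gains.
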